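\documentclass[a4paper]{article}
\usepackage[left=1.3in,right=1.3in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Geometric characterisation and optimal construction of fluid approximations for general continuous-time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fluid limit theorems approximate a continuous-time Markov chain by an ODE once suitable coordinates have been supplied. Michaelides, Hillston and Sanguinetti asked how to proceed without such coordinates, and conjectured that the attainable accuracy depends on how well a diffusion distance can be preserved in Euclidean space.

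We prove a corrected form of this conjecture, using a diffusion distance weighted by the transient laws of the chain. Finite-dimensionality of this distance alone forces the chain to be deterministic at large scales. A Lipschitz ODE of bounded dimension captures all of that behaviour if and only if the distance embeds in Euclidean space and the chain satisfies two conditions, of no merging and steady motion. No constant depends on the number of states or the rates. For every finite chain, we further show that one semidefinite programme matches the best fluid approximation over all coordinates and vector fields, up to absolute factors in the error and the Lipschitz constant. It uses $O(\log N)$ dimensions for $N$ states, which is optimal.
\end{abstract}

\section{Introduction}

Replacing a large continuous-time Markov chain (CTMC) by a few ordinary differential equations (ODEs) is a standard step in systems biology, epidemiology and performance modelling. The supporting theory \cite{kurtz,dn} begins with a choice of coordinates on the state-space. It shows that the chain follows an ODE if those coordinates have small noise and a nearly Lipschitz drift. For a population CTMC (pCTMC), species concentrations are the obvious choice. For a general chain, the theory does not say whether good coordinates exist or how to find them.

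Michaelides, Hillston and Sanguinetti \cite{mhs} proposed to read the coordinates off the generator. Their \emph{geometric fluid approximation} embeds the states by diffusion maps and fits a drift by regression. They proved consistency of a related construction on grid graphs, and closed with a conjecture: the quality of a continuous approximation should be governed by how well diffusion distance can be preserved in Euclidean space. They also anticipated a quantity that would measure this quality across general CTMCs.

In this paper we address both questions. The symmetrised geometry used in \cite{mhs} cannot settle them: two chains can share it although one has a fluid limit and the other has none. We therefore define a \emph{local} diffusion distance, which compares states in units of the chain's own fluctuations. Our first result is that if this distance is finite-dimensional, in the weak sense of being doubling, then the chain follows a deterministic semiflow. Nothing is assumed about jump sizes, drift or curvature. Our second result gives necessary and sufficient conditions for a Lipschitz ODE of bounded dimension to approximate the chain while preserving the distance. Such an ODE forecasts every observable as well as any deterministic forecast can, up to a constant.

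Our third result needs no geometric hypothesis. Given any finite chain and the distinctions between states that one wishes to retain, the value of an explicit semidefinite programme determines the best attainable fluid error up to absolute constants, and its solution supplies the coordinates. Finally, for a broad class of pCTMCs, we show that the local diffusion distance recovers concentration space from the unlabelled generator.

\section{Background theory and related work}

\subsection{Continuous-time Markov chains}

Throughout, $X$ is a CTMC on a set $I$ of $N\ge2$ states, with generator $Q$, semigroup $P_t=e^{tQ}$ and transition probabilities $p_t(i,j)$. We assume only that the transition graph is connected when directions are ignored. A subscript on $\PP$, $\E$ or $\Var$ gives the initial state. An embedding $y:I\to\R^K$ has \emph{drift} $Qy$ and \emph{noise rate}
\[
\Gamma_y(i)=\sum_{j\ne i}Q_{ij}\,|y(j)-y(i)|^2 .
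\]
The process $M_t=y(X_t)-y(X_0)-\int_0^tQy(X_s)\,ds$ is a martingale, with $\E_i|M_t|^2=\int_0^tP_s\Gamma_y(i)\,ds$.

For $u,w\ge0$ and $A\ge2$ we write
\[
u\approx_A w\qquad\text{if}\qquad u\le Aw+A\quad\text{and}\quad w\le Au+A .
\]
When a pair of states $i,j$ is understood, $\Delta g=g(i)-g(j)$.

\subsection{Fluid approximations}

Let $b:\R^K\to\R^K$ be $L$-Lipschitz, with flow $\Phi_t$. Gronwall's lemma gives
\begin{equation}\label{eq:flow1}
e^{-Lt}|x-x'|\le|\Phi_t(x)-\Phi_t(x')|\le e^{Lt}|x-x'|,
\end{equation}
and, when $Lt\le1/2$,
\begin{equation}\label{eq:flow2}
\Lip(\Phi_t-\mathrm{id})\le\tfrac43Lt,\qquad |\Phi_t(x)-x-tb(x)|\le\tfrac12t|b(x)| .
\end{equation}

\begin{definition}
An \emph{$(L,\varepsilon)$-approximation} of dimension $K$ is an embedding $y:I\to\R^K$, not necessarily injective, with an $L$-Lipschitz field $b$ such that
\[
\E_i\,|y(X_t)-\Phi_t(y(i))|^2\le\varepsilon^2\qquad(i\in I,\ 0\le t\le1).
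\]
\end{definition}

Rescaling space rescales $\varepsilon$, so the error must be judged against the size of $y(I)$. We usually work in units where the error is of order one and $y(I)$ is large. The unit of time is also free. Conditions below of the form $L\le1/2$ fix it at the time-scale of the ODE.

\paragraph{Established guarantees}
The estimates of Kurtz \cite{kurtz} and of Darling and Norris \cite{dn} combine martingale inequalities with the Gronwall bound
\begin{equation}\label{eq:gronwall}
\sup_{t\le1}|y(X_t)-\Phi_t(y(X_0))|\le e^{L}\Big(\max_i|Qy(i)-b(y(i))|+\sup_{t\le1}|M_t|\Big).
\end{equation}
They are sufficient conditions on a given pair $(y,b)$. Darling and Norris emphasise that $y$ may need to be corrected for fast variables. Averaging along the semigroup, which we use for this purpose, is a classical device \cite{ek}. We know of no earlier result that decides from $Q$ whether a good pair exists, or that competes with all pairs.

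\subsection{Geometric approaches}

Diffusion maps \cite{cl} preserve the distance between $p_t(i,\cdot)$ and $p_t(j,\cdot)$ in $L^2(1/\pi)$, where $\pi$ is the stationary law. Transition manifolds \cite{tm} use the geometry of these laws to find reaction coordinates for metastable systems, whose reduced dynamics remains stochastic. Our distance draws on two further ideas: measuring displacement relative to local noise \cite{sc}, and defining a metric by a supremum over test functions \cite{davies}. Given a metric, curvature and jump bounds yield concentration of Lipschitz observables \cite{ollivier}. The passage from concentration of observables to concentration in a finite-dimensional space belongs to Gromov's theory of observable diameter \cite{gromov,funano}. We prove the quantitative form that we need.

For deterministic systems, Pinto de Moura, Robinson and S\'anchez-Gabites \cite{prs} project a given Lipschitz field on an attractor to a log-Lipschitz field in finite dimension. In our setting there is no vector field to project. We build one from approximate flow boxes, in the spirit of Whitney's cross-sections \cite{whitney}; see \cite{cb} for flow boxes of a given Lipschitz field. The boxes are glued by a colouring argument of the kind used by Assouad \cite{assouad}. Semidefinite programmes for Euclidean embeddings go back to \cite{llr}, and are linked to Markov processes in \cite{sbxd}.

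\section{Methodology}

We first define the distance and explain why it is the right one to preserve. We then state the characterisation, the optimal construction and the consistency result. Proofs are in the appendices.

\subsection{The local diffusion distance}

\begin{definition}
The \emph{noise} of an observable $f:I\to\R$, and the \emph{local diffusion distance}, are
\[
\|f\|=\sup_{k\in I,\ t\ge0}e^{-t}\sqrt{\Var_kf(X_t)},\qquad
D(i,j)=\sup_{\|f\|\le1}|P_1f(i)-P_1f(j)| .
\]
The \emph{resolution} of the chain is $R=1+\max_{i,j}D(i,j)$.
\end{definition}

Thus $\|f\|$ is the least worst-case root mean square error of a deterministic forecast of $f$, discounted in time. It vanishes only on constants, so $D$ is finite. Finite-dimensional duality gives
\[
D(i,j)=\inf\sum_r e^{t_r}\,\|m_r\|_{L^2(1/p_{t_r}(k_r,\cdot))},
\]
where the infimum runs over states $k_r$, times $t_r$ and finite decompositions $p_1(i,\cdot)-p_1(j,\cdot)=\sum_rm_r$ into signed measures of mass zero. So $D$ is a diffusion distance in which the single weight $1/\pi$ is replaced by a sequence of transient weights. It depends on $Q$ alone.

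\begin{definition}
A pair $(y,b)$ is \emph{$A$-faithful} to a pseudometric $\rho$ on $I$ if $b$ is $A$-Lipschitz and, for all $i,j$ and $t\le1$,
\[
\E_i\,|y(X_t)-\Phi_t(y(i))|\le A,\qquad |y(i)-y(j)|\approx_A\rho(i,j).
\]
When $\rho$ is not named, it is $D$.
\end{definition}

\begin{proposition}\label{prop:universal}
The following hold with $C$ depending only on $A$.
\begin{enumerate}
\item[(a)] The embedding $x$ of every $(\frac12,\varepsilon)$-approximation satisfies $|\Delta x|\le4\varepsilon(D(i,j)+1)$. In particular $\varepsilon\ge\diam x(I)/(4R)$.
\item[(b)] Let $(y,b)$ be $A$-faithful. For every observable $f$ there is a $C\|f\|$-Lipschitz function $g$ with
\[
\E_i\,|f(X_{1+t})-g(\Phi_t(y(i)))|\le C\|f\|\qquad(i\in I,\ 0\le t\le1).
\]
For every $x$ as in (a) there is a $C\varepsilon$-Lipschitz map $H$ with $|x-H\circ y|\le C\varepsilon$.
\item[(c)] Conversely, a $(\frac12,A)$-approximation that forecasts every observable as in (b), with constant $A$, is $C$-faithful.
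\end{enumerate}
\end{proposition}

A faithful approximation therefore has the optimal relative error, of order $1/R$, and the other approximations can be read off from it.

\subsection{Geometry forces determinism}

Call a pseudometric \emph{$A$-doubling} if, for every $r\ge A$, each closed ball of radius $2r$ is covered by at most $A$ closed balls of radius $r$. This places no restriction on the microscopic structure of the chain.

\begin{theorem}\label{thm:det}
If $D$ is $A$-doubling, there are maps $\phi_t:I\to I$, $0\le t\le1$, and a constant $C=C(A)$ such that, for all $i,j$,
\begin{align}
\PP_i\big(D(X_t,\phi_ti)>r\big)&\le C/r^2 &&(r>0),\label{eq:tail}\\
D(\phi_ti,\phi_tj)&\le e^tD(i,j)+C,\label{eq:stable}\\
D(\phi_{s+t}i,\phi_t\phi_si)&\le C&&(s+t\le1).\label{eq:semi}
\end{align}
\end{theorem}

In a space of diameter about $R$, the chain thus lies within distance $O(1)$ of a deterministic motion, which is a Lipschitz semiflow up to errors $O(1)$.

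\subsection{Characterisation of fluid approximability}

Let $X^i$ and $X^j$ be independent copies of the chain, started from $i$ and $j$. Consider the following conditions on a pseudometric $\rho$, required for all $i,j$ and all $t\le1/A$.
\begin{itemize}
\item[(C1)] \emph{Euclidean geometry.} There is $\psi:I\to\R^K$ with $|\psi(i)-\psi(j)|\approx_A\rho(i,j)$.
\item[(C2)] \emph{No merging.} $\rho(i,j)\le A\,\E\rho(X^i_t,X^j_t)+A$.
\item[(C3)] \emph{Steady motion.} There is $v:I\to[0,\infty)$ with $\E\rho(i,X^i_t)\approx_A t\,v(i)$.
\end{itemize}
Nothing is asked of the drift of $\psi$, and $v$ may vanish. Conditions (C2) and (C3) reflect two familiar properties of Lipschitz ODEs: solutions do not coalesce, and periods cannot be very short \cite{yorke}.

\begin{theorem}\label{thm:main}
Take $\rho=D$.
\begin{enumerate}
\item[(a)] If the chain has an $A$-faithful approximation of dimension $K$, then (C1)--(C3) hold with the same $K$ and a constant depending only on $A$.
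\item[(b)] If (C1)--(C3) hold, the chain has a $C(A,K)$-faithful approximation of dimension $K+2(K+1)^2$. Moreover, for $1\le q<2$,
\[
\E_i\sup_{t\le1}|y(X_t)-\Phi_t(y(i))|^q\le C(A,K,q).
\]
\item[(c)] Suppose only that $\rho$ is $A$-doubling and satisfies (C2) and (C3). For each $\alpha\in(0,1)$ there are $C=C(A,\alpha)$ and a $(C,C)$-approximation of dimension at most $C$ with
\[
C^{-1}R^{\alpha-1}\rho(i,j)-C\le|y(i)-y(j)|\le C\rho(i,j)^\alpha+C .
\]
It satisfies the bound in (b) with $q=2$.
\end{enumerate}
\end{theorem}

\paragraph{Fluid limits without a scaling ansatz}
The constants depend on neither $N$, the rates nor $R$. Consider a sequence of chains satisfying the hypotheses of (b) or (c) uniformly, with $R_n\to\infty$, and put $\alpha=1$ in case (b). Translate $y_n$ to vanish at some state and divide by $R_n^\alpha$. The images have diameter of order one, and the error is $O(R_n^{-\alpha})$. The rescaled fields are uniformly Lipschitz, and are bounded at the origin by \eqref{eq:flow2}. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly. Along it, the chains have a fluid limit in the classical sense: one Lipschitz ODE in one finite-dimensional space.

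\paragraph{A purely geometric criterion}
Conditions (C2) and (C3) disappear if we retain only what Lipschitz ODEs can resolve. For $0<L\le1/2$ put
\[
D_L(i,j)=\sup\{|x(i)-x(j)| : x\text{ is the embedding of an $(L,1)$-approximation}\}.
\]
The supremum is over all dimensions. It is at most $4(D+1)$ by Proposition~\ref{prop:universal}.

\begin{theorem}\label{thm:pure}
Theorem~\ref{thm:main} also holds for $\rho=D_L$, with $R=1+\max D_L$, and with (C2) and (C3) omitted from its hypotheses.
\end{theorem}

In other words, $D_L$ can be preserved by a fluid approximation of bounded dimension exactly when it can be preserved by some map into a Euclidean space of bounded dimension.

\subsection{The optimal fluid approximation algorithm}

A chain may have useful approximations that discard most of its geometry. To describe what must be kept, prescribe separations $s_{ij}\ge0$, with $s_{ii}=0$. An $(L,\varepsilon)$-approximation \emph{resolves} $s$ if
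\[
s_{ij}\le|y(i)-y(j)|+\varepsilon\qquad\text{for all }i,j .
\]
For $s_{ij}=|f(i)-f(j)|$ with $f$ real, this says that $f$ is within $\varepsilon/2$ of a $1$-Lipschitz function of $y$. One may equally use the graph distance, or separate initial states from a target set.

Let $\eta_*$ be the least $\eta\ge0$ for which some $y:I\to\R^N$ satisfies, for all $i,j$,
\begin{align}
|Qy(i)-Qy(j)|^2&\le9L^2|y(i)-y(j)|^2+\eta,\label{eq:P1}\\
\big[(\mathrm{Id}-Q)^{-1}\Gamma_y\big](i)&\le\eta,\label{eq:P2}\\
s_{ij}^2&\le|y(i)-y(j)|^2+\eta.\label{eq:P3}
\end{align}
These constraints are linear in $\eta$ and the Gram matrix of $y$. Hence $\eta_*$ is the value of a semidefinite programme.

\begin{theorem}\label{thm:sdp}
Let $Q$ and $s$ be arbitrary and $0<L\le1/2$.
\begin{enumerate}
\item[(a)] Every $(L,\varepsilon)$-approximation that resolves $s$, in any dimension, has $\varepsilon\ge\sqrt{\eta_*}/17$.
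\item[(b)] Algorithm~\ref{alg} gives a $(4L,43\sqrt{\eta_*})$-approximation of dimension $O(\log N)$ that resolves $s$. The error bound holds with the supremum over $t\le1$ inside the expectation. For rational data, the embedding is computed in randomised polynomial time.
\item[(c)] For every $B\ge1$ and $N$ there are a chain and separations, resolved by a $(0,\varepsilon_0)$-approximation, such that resolving them with error $B\varepsilon_0$ needs dimension at least $\log(N/2)/\log(1+12B)$, whatever the Lipschitz constant.
\end{enumerate}
\end{theorem}

\begin{algorithm}[htb]
\caption{Optimal fluid approximation, up to absolute constants}\label{alg}
\begin{algorithmic}[1]
\State Minimise $\eta$ subject to \eqref{eq:P1}--\eqref{eq:P3}, and factor the Gram matrix to obtain $y$.
\State Draw a random linear map $\Pi$ into $O(\log N)$ dimensions. Repeat until it multiplies all distances among the $2N$ points $y(i),Qy(i)$ by factors in $[1,4/3]$.
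\State Fit a $4L$-Lipschitz field $b$ to the pairs $(\Pi y(i),\Pi Qy(i))$ by Lemma~\ref{lem:ext}.
\State Return $(\Pi y,b)$.
\end{algorithmic}
\end{algorithm}

The number $\sqrt{\eta_*}$ is a measure of fluid approximability for general CTMCs of the kind anticipated in \cite{mhs}. Any dual feasible point certifies a lower bound for all coordinates at once. The theorem is also a converse to the Darling--Norris criterion: whenever a Lipschitz ODE is accurate, for whatever reason, a comparably accurate one can be certified by \eqref{eq:gronwall}.

\subsection{Consistency result}

Let $\Omega\subset\R^d$ be compact and convex with non-empty interior, and let $I_n=n\Omega\cap\Z^d$. Let $J$ be a finite set of non-zero jumps that generates $\Z^d$ as a semigroup. Suppose that the jump $\ell\in J$ from $i\in I_n$ has rate
\[
n\,a_\ell(i/n)+O(1),
\]
uniformly in $i$, and that jumps leaving $I_n$ have rate zero. The bounded term is arbitrary, so perturbations without reaction structure are allowed. Assume that each $a_\ell$ is Lipschitz on $\Omega$ and positive in its interior. With $F=\sum_\ell\ell a_\ell$, assume that solutions of $\dot z=F(z)$ started in $\Omega$ lie in its interior at all positive times. Choose the time unit so that $\Lip F\le1/2$. The SIRS model with imported infections is an example.

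\begin{theorem}\label{thm:pop}
There is a constant $C$ such that, for all large $n$,
\[
D(i,j)\approx_C|i-j|/\sqrt n\qquad(i,j\in I_n).
\]
The canonical fluid approximation, in the coordinates $i/\sqrt n$, is $C$-faithful.
\end{theorem}

The unlabelled generators therefore determine concentration space up to bi-Lipschitz equivalence. By Proposition~\ref{prop:universal}(a), no $(\frac12,\varepsilon)$-approximation, in any coordinates or dimension, has relative error of smaller order than $n^{-1/2}$.

\section{Examples}

\paragraph{The symmetrised geometry does not determine approximability}
Consider two chains on $\Z_n\times\{+,-\}$, both changing lane at rate $1$. In the first, the position increases by one at rate $n$ in either lane. In the second, it moves at rate $n$ in the direction given by the lane. All exit rates are $n+1$, and $Q+Q^\top$ is the same for both. Algorithm~1 of \cite{mhs} therefore gives them the same embedding.

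For the first chain, take $y(k,\pm)=\sqrt n\,e^{2\pi\mathrm ik/n}$. Then $Qy=n(e^{2\pi\mathrm i/n}-1)y$ and $\Gamma_y\le4\pi^2$. By \eqref{eq:gronwall}, a linear ODE in the plane has relative error $O(n^{-1/2})$.

For the second, the probability of making $a$ steps, changing lane, and making $a'$ further steps, with nothing else happening before time $1$, is
\[
e^{-1-n}\int_0^1\frac{(ns)^a(n(1-s))^{a'}}{a!\,a'!}\,ds=\frac1{en}\PP\big(\mathrm{Poisson}(n)=a+a'+1\big).
\]
Sum over $a-a'=m$, where $|m|\le n/2$. For large $n$, every state of the opposite lane has probability at least $1/(3en)$ at time $1$. Each lane has probability at least $1/e$, so $p_2(i,j)\ge c/n$ for all $i,j$. An $(L,\varepsilon)$-approximation has root mean square error at most $(1+e^L)\varepsilon$ at time $2$. Hence every $\Phi_2(y(i))$ is within $C(L)\varepsilon$ of the uniform mean of $y$. By \eqref{eq:flow1}, $\diam y(I)\le C(L)\varepsilon$. For bounded $L$, the relative error cannot tend to zero in any coordinates.

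\paragraph{Determinism without a Lipschitz ODE}
Let the chain move round $\Z_n$ at rate $n^{3/2}$, and put $\psi(k)=n^{1/4}e^{2\pi\mathrm ik/n}$. Then $\Var_k\psi(X_t)\le4\pi^2t$, and $P_1\psi=\lambda_n\psi$ with $|\lambda_n|\to1$. So $|\Delta\psi|\le CD$. Conversely, states at most $n^{3/4}$ steps apart have time-one laws with common mass at least some $c>0$, by the Poisson local limit theorem. Their distance is then at most $2e/\sqrt c$, and chaining gives $D\approx_C|\Delta\psi|$.

Thus (C1) holds, Theorem~\ref{thm:det} applies, and $R$ is of order $n^{1/4}$. But the expected $D$-displacement is of order $n^{1/4}$ at time $\frac12n^{-1/2}$ and is $O(1)$ at time $n^{-1/2}$. So (C3) fails for any fixed $A$. For $D$, unlike $D_L$, the dynamical conditions cannot be dropped.

\section{Conclusions}

The existence of a fluid approximation can be read from the generator. Finite-dimensionality of the local diffusion distance produces determinism, three explicit conditions characterise when a Lipschitz ODE of bounded dimension captures it, and a semidefinite programme finds near-optimal coordinates for any chain.

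Our algorithm is polynomial in the number of states, so it does not overcome state-space explosion for compactly specified models. We have not tried to optimise the constants or the dimension in Theorem~\ref{thm:main}. We also make no claim about convergence of the particular regression scheme of \cite{mhs}. A natural next question is whether the same distance governs diffusion approximations, since its unit scale is that of the fluctuations.

\appendix

\section{Properties of the local diffusion distance}

Kirszbraun's theorem \cite{kirszbraun} states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. We use it with additive slack.

\begin{lemma}\label{lem:ext}
Let $x,w$ map $I$ into Euclidean spaces, with $|\Delta w|^2\le\Lambda^2|\Delta x|^2+\kappa^2$ for all pairs, where $\Lambda>0$ and $\kappa\ge0$. There is a $\Lambda$-Lipschitz map $H$ with $|H\circ x-w|\le\kappa$.
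\end{lemma}

\begin{proof}
Let $e_i$ be the standard basis of $\R^I$. The map $(x(i),\kappa e_i/\Lambda)\mapsto w(i)$ is $\Lambda$-Lipschitz. Extend it to $\widetilde H$ and put $H(z)=\widetilde H(z,0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
(a) Let $\mathcal E(t)$ be the root mean square error at time $t$, maximised over the initial state. The Markov property gives $\mathcal E(t+1)\le\varepsilon+e^{1/2}\mathcal E(t)$. Hence $\mathcal E(t)\le\varepsilon(t+1)e^{t/2}\le2\varepsilon e^t$ for all $t\ge0$. The component of $x$ along any unit vector therefore has noise at most $2\varepsilon$, so $|\Delta P_1x|\le2\varepsilon D(i,j)$. Since $|P_1x-\Phi_1\circ x|\le\varepsilon$, \eqref{eq:flow1} gives $|\Delta x|\le2e^{1/2}\varepsilon(D(i,j)+1)$.

(b) We have $|\Delta P_1f|\le\|f\|D(i,j)\le A\|f\|(|\Delta y|+1)$. Lemma~\ref{lem:ext} gives a $C\|f\|$-Lipschitz $g$ with $|P_1f-g\circ y|\le C\|f\|$. The Markov property gives $\E_i|f(X_{1+t})-P_1f(X_t)|\le e\|f\|$. These two bounds and the error bound for $(y,b)$ prove the first claim. The second follows from (a) and Lemma~\ref{lem:ext}.

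(c) Taking $t=0$ gives $|P_1f-g\circ y|\le A\|f\|$, so $D(i,j)\le A|\Delta y|+2A$. Part (a) gives the reverse comparison.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\mathcal G$ be a family of real functions on $I$ for which $\rho(i,j)=\sup_{g\in\mathcal G}|\Delta g|$ is finite and $A$-doubling. Let $\mu$ be a probability measure with $\Var_\mu g\le\sigma^2$ for all $g\in\mathcal G$, where $\sigma\ge1$. Then some $c\in I$ satisfies
\[
\mu\{\rho(\cdot,c)>r\}\le(64A^4\sigma/r)^2\qquad(r>0).
\]
\end{lemma}

\begin{proof}
Suppose that the ball $B(a,s)$ has mass at least $m$, and let $r\ge\max(4s,8A)$. Cover $B(a,2r)$ by at most $A^4$ balls of radius $r/8$. If one of them, $B(a',r/8)$, meets $\{\rho(\cdot,a)>r\}$, then some $g\in\mathcal G$ has $|g(a)-g(a')|>7r/8$. As $g$ is $1$-Lipschitz, its values on $B(a,s)$ and $B(a',r/8)$ differ by at least $r/2$. Therefore
\[
\sigma^2\ge\Var_\mu g\ge m\,\mu(B(a',r/8))\,r^2/4 .
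\]
Summing over these balls, and then over the radii $r,2r,4r,\dots$, gives
\begin{equation}\label{eq:annuli}
\mu\{\rho(\cdot,a)>r\}\le\frac{6A^4\sigma^2}{mr^2}.
\end{equation}

Let $B(c,r_0)$ have the least radius among balls of mass at least $1/2$. If $r_0\ge16A$, doubling provides a ball $B(a,r_0/16)$ of mass at least $1/(2A^4)$. By minimality, $B(a,r_0/2)$ has mass below $1/2$. So \eqref{eq:annuli} gives $1/2<48A^8\sigma^2/r_0^2$. In every case, $r_0\le16A^4\sigma$. For $r\ge64A^4\sigma$, apply \eqref{eq:annuli} to $B(c,r_0)$. For smaller $r$ the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Conditional expectation reduces variance, so
\[
\Var_k(P_sf)(X_t)\le\Var_kf(X_{t+s}),\qquad\text{whence}\qquad\|P_sf\|\le e^s\|f\| .
\]
The family $\mathcal G=\{P_1f:\|f\|\le1\}$ defines $D$. It satisfies $P_t\mathcal G\subset e^t\mathcal G$, and $\Var_ig(X_t)\le e^4$ for $g\in\mathcal G$ and $t\le1$. Apply Lemma~\ref{lem:conc} to $p_t(i,\cdot)$, and let $\phi_ti$ be the first admissible centre in a fixed ordering, with $\phi_0i=i$. Each centre is admissible for a closed set of times, so $\phi_t$ is measurable in $t$. This proves \eqref{eq:tail}.

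Integrating \eqref{eq:tail} gives $|g(\phi_ti)-P_tg(i)|\le C$ for every $g\in\mathcal G$. Since $|\Delta P_tg|\le e^tD(i,j)$, we obtain \eqref{eq:stable}. Likewise, consecutive terms of
\[
g(\phi_t\phi_si),\quad P_tg(\phi_si),\quad P_{s+t}g(i),\quad g(\phi_{s+t}i)
\]
differ by at most $C$. Taking the supremum over $g$ proves \eqref{eq:semi}.
\end{proof}

\section{From geometry to a Lipschitz vector field}

The map $\psi$ in (C1) need not have a regular drift. Averaging it in time regularises the drift, but may collapse distances between nearby states. We therefore first add coordinates in which the motion is a translation, so that they survive averaging.

\begin{proposition}\label{prop:build}
Let $\rho$ be a pseudometric on $I$ satisfying (C2) and (C3), let $R=1+\max\rho$, and let $0<\alpha\le1$. Suppose that $\psi:I\to\R^K$ satisfies $|\Delta\psi|\approx_A\rho(i,j)^\alpha$. Suppose that maps $\phi_t$, measurable in $t\le1/A$, satisfy
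\[
\PP_i(\rho(X_t,\phi_ti)>r)\le A/r^2,\qquad\rho(\phi_ti,\phi_tj)\le A\rho(i,j)+A .
\]
Then there is a pair $(y,b)$ of dimension $K+2(K+1)^2$, with $\Lip b\le C=C(A,K,\alpha)$, such that
\[
C^{-1}R^{\alpha-1}\rho(i,j)-C\le|\Delta y|\le C\rho(i,j)^\alpha+C
\]
and $\E_i\sup_{t\le1}|y(X_t)-\Phi_t(y(i))|^q\le C(A,K,\alpha,q)$ for $1\le q<2/\alpha$.
\end{proposition}

\begin{proof}
All constants, including those in $O(1)$, depend only on $A,K,\alpha$. Until the last step, replace $Q$ by $Q/A$, so that the hypotheses hold for $t\le1$. Take $\phi_0=\mathrm{id}$.

\emph{Step 1: the approximate flow.}
Redefine $v(i)=\rho(i,\phi_1i)\le R$. There is $B=B(A)\ge2$ such that, for times in $[0,1]$,
\begin{align}
\rho(\phi_ti,\phi_tj)&\approx_B\rho(i,j),\label{eq:B1}\\
\rho(\phi_{s+t}i,\phi_t\phi_si)&\le B\qquad(s+t\le1),\label{eq:B2}\\
\rho(\phi_si,\phi_ti)&\approx_B|t-s|\,v(i),\label{eq:B3}\\
|v(i)-v(j)|&\le B\rho(i,j)+B.\label{eq:B4}
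\end{align}
Indeed, $\E_i\rho(X_t,\phi_ti)=O(1)$, so (C2) gives the missing half of \eqref{eq:B1}. The Markov property gives
\[
\E_i\rho(X_{s+t},\phi_t\phi_si)\le\E_i\rho(X_{s+t},\phi_tX_s)+\E_i\rho(\phi_tX_s,\phi_t\phi_si)=O(1),
\]
which yields \eqref{eq:B2}. Condition (C3), used at times $t$ and $1$, gives \eqref{eq:B3} for $s=0$. For $0<s<t$, apply \eqref{eq:B1} at time $s$ to $i$ and $\phi_{t-s}i$, and use \eqref{eq:B2}. Finally, \eqref{eq:B4} follows from \eqref{eq:B1}.

Call a map $g$ on $I$ \emph{regular} if $|\Delta g|\le C(\rho(i,j)^\alpha+1)$. For such a map,
\begin{equation}\label{eq:reg}
P_tg(i)=g(\phi_ti)+O(1)\qquad(t\le1).
\end{equation}
By \eqref{eq:B1}, $P_tg$ is then regular, uniformly in $t\le1$.

\emph{Step 2: flow boxes.}
Put $\delta=1/(128B^2)$. Fix a state $a$ with $V=v(a)\ge1/\delta$, and put
\[
U_a=\{i:\rho(i,a)\le\delta V\},\qquad r=V/(16B).
\]
Then $B\delta V+B\le r/4$. So for $i\in U_a$ we have $v(i)\le2V$ and $\rho(\phi_ti,\phi_ta)\le r/4$. Define
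\[
w_i(t)=\big(r-\rho(\phi_ti,\phi_{1/2}a)\big)_+,\qquad
\tau(i)=\frac{\int_0^1t\,w_i(t)\,dt}{\int_0^1w_i(t)\,dt}.
\]
If $|t-1/2|\ge1/4$, then $\rho(\phi_ta,\phi_{1/2}a)\ge4r-1\ge2r$ by \eqref{eq:B3}, so $w_i(t)=0$. If $|t-1/2|\le\delta$, then $w_i(t)\ge r/2$. Hence $\int w_i\ge\delta r$ and $\tau(i)\in[1/4,3/4]$.

The barycentres $\tau,\tilde\tau$ of two non-negative weights $w,\tilde w$ on $[0,1]$ with positive integrals satisfy
\[
|\tau-\tilde\tau|=\frac{\big|\int(t-\tilde\tau)(w-\tilde w)\big|}{\int w}\le\frac{\sup|w-\tilde w|}{\int w}.
\]
With \eqref{eq:B1}, this gives
\begin{equation}\label{eq:tau1}
V|\tau(i)-\tau(j)|\le C(\rho(i,j)+1)\qquad(i,j\in U_a).
\end{equation}
Suppose that $0\le s\le1/4$ and $i,\phi_si\in U_a$. The weight $w_i(\cdot+s)$, extended by zero, has barycentre $\tau(i)-s$. By \eqref{eq:B2} it differs from $w_{\phi_si}$ by at most $B$ on $[0,3/4]$, and both vanish afterwards. Hence
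\begin{equation}\label{eq:tau2}
V|\tau(\phi_si)-\tau(i)+s|\le C .
\end{equation}

Define the landing state $\pi(i)=\phi_{\tau(i)}i$ and the chart
\[
\xi_a(i)=\big(V^\alpha\tau(i),\ \psi(\pi(i))-\psi(a)\big)\in\R^{K+1}\qquad(i\in U_a).
\]
By \eqref{eq:B3}, $|\xi_a|\le CV^\alpha$. By \eqref{eq:B1}, \eqref{eq:B3} and \eqref{eq:tau1}, $\rho(\pi(i),\pi(j))\le C(\rho(i,j)+1)$. Also $V^\alpha|\Delta\tau|\le(V|\Delta\tau|)^\alpha$. Thus $\xi_a$ is regular on $U_a$.

In the situation of \eqref{eq:tau2}, the state $\pi(\phi_si)$ is within $B$ of $\phi_{s+\tau(\phi_si)}i$. By \eqref{eq:B3} and \eqref{eq:tau2}, the latter is within $O(1)$ of $\pi(i)$. Therefore
\begin{equation}\label{eq:translate}
\xi_a(\phi_si)=\xi_a(i)-(V^\alpha s,0)+O(1).
\end{equation}
Finally, let $i,j\in U_a$ with $\sigma=\tau(i)-\tau(j)\ge0$. Then $\pi(i)$ is within $B$ of $\phi_{\tau(j)}\phi_\sigma i$. So \eqref{eq:B1} gives $\rho(\phi_\sigma i,j)\le C\rho(\pi(i),\pi(j))+C$, and hence
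\begin{equation}\label{eq:chartlower}
V^\alpha\sigma+\rho(\phi_\sigma i,j)^\alpha\le C|\Delta\xi_a|+C .
\end{equation}

\emph{Step 3: gluing the charts.}
Put $\lambda_n=16^n$. Let $\chi_n$ equal $1$ on $[\lambda_n/5,5\lambda_n]$, vanish outside $(\lambda_n/10,10\lambda_n)$, and be linear in between. Distinct indices of the same parity give disjoint supports.

Put $\ell_n=(\delta\lambda_n/10)^\alpha/(2A\sqrt K)$. For each colour $c\in\{0,\dots,K\}$, take the grid of open cubes of side $\ell_n$, shifted by $c\ell_n/(K+1)$ in every coordinate. For each cube $Z$ set
\[
\theta_{n,Z}(i)=\chi_n(v(i))\,\min\Big\{1,\ \frac{4(K+1)}{\ell_n}\dist\big(\psi(i),\R^K\setminus Z\big)\Big\}.
\]
Using \eqref{eq:B4} and $\min(1,x)\le x^\alpha$, we get
\begin{equation}\label{eq:theta}
|\Delta\theta_{n,Z}|\le C\lambda_n^{-\alpha}(\rho(i,j)^\alpha+1).
\end{equation}
Keep only $n\ge n_0$, for a large constant $n_0$, and discard cutoffs that vanish identically. Choose $a=a(n,Z)$ in the support of $\theta_{n,Z}$. Then $v(a)>\lambda_n/10\ge1/\delta$. Every $i$ in that support satisfies
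\[
\rho(i,a)^\alpha\le A\sqrt K\ell_n+A\le(\delta\lambda_n/10)^\alpha,
\]
and so lies in $U_a$. Since $|\xi_a|\le C\lambda_n^\alpha$, \eqref{eq:theta} shows that $\theta_{n,Z}\xi_a$, extended by zero, is regular on $I$.

For each colour and each parity of $n$, add these maps together. Their supports are disjoint, so at most two contribute to any difference, and the sum is regular. Let $u$ consist of $\psi$ followed by these $2(K+1)$ blocks. It is a regular map into dimension $K+2(K+1)^2$.

There are constants $\gamma\in(0,1)$ and $V_*\ge4B/\gamma$ with the following property:
\begin{itemize}
\item[$(*)$] If $v(i)\ge V_*$, then the ball $\{j:\rho(i,j)\le\gamma v(i)\}$ lies in some $U_a$, and one block of $u$ equals $\xi_a$ throughout that ball.
\end{itemize}
To see this, choose $n$ with $\lambda_n/4\le v(i)\le4\lambda_n$. Each coordinate of $\psi(i)$ is closer than $\ell_n/(2(K+1))$ to the walls of at most one colour. There are $K$ coordinates and $K+1$ colours, so some cube $Z$ contains $\psi(i)$ at least that far from its boundary. For $j$ in the ball,
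\[
|\Delta v|\le4B\gamma\lambda_n+B\le\frac{\lambda_n}{20},\qquad
|\Delta\psi|\le A(4\gamma\lambda_n)^\alpha+A\le\frac{\ell_n}{4(K+1)},
\]
provided $\gamma$ is small and $V_*$ is large. For large $V_*$ we also have $n\ge n_0$. So $\theta_{n,Z}(j)=1$, which proves $(*)$.

\emph{Step 4: averaging.}
Put $\gamma'=\gamma/(4B)$. Choose a constant $h\in(0,\gamma']$ with
\begin{equation}\label{eq:h}
2A\big(Bh(B+1/\gamma')\big)^\alpha\le1/(2A).
\end{equation}
Fix a smooth probability density $\omega$ supported in $(0,h)$, and define
\[
y=\int\omega(t)P_tu\,dt,\qquad\text{so that}\qquad Qy=-\int\omega'(t)P_tu\,dt .
\]
Both maps are regular, which gives the upper bound on $|\Delta y|$. By \eqref{eq:reg},
\begin{equation}\label{eq:y}
y(i)=\int\omega(t)u(\phi_ti)\,dt+O(1).
\end{equation}
We claim that, for all $i,j$,
\begin{equation}\label{eq:key}
|\Delta Qy|+R^{\alpha-1}\rho(i,j)\le C|\Delta y|+C .
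\end{equation}
We use repeatedly that $R^{\alpha-1}x\le x^\alpha$ for $0\le x\le R$.

Suppose first that $\rho(i,j)\ge\gamma'v(i)$. Then $v(i)$ and $v(j)$ are at most $(B+1/\gamma')\rho(i,j)+B$. By \eqref{eq:y} and \eqref{eq:B3}, the first block of $y(k)$ is within $A(Bhv(k))^\alpha+O(1)$ of $\psi(k)$, for every state $k$. So \eqref{eq:h} gives $|\Delta y|\ge\rho(i,j)^\alpha/(2A)-O(1)$. Regularity of $Qy$ now gives \eqref{eq:key}.

If $\rho(i,j)<\gamma'v(i)$ and $v(i)<V_*$, the left side of \eqref{eq:key} is $O(1)$.

It remains to treat $\rho(i,j)<\gamma'v(i)$ with $v(i)\ge V_*$. For $t\le h$, both $\phi_ti$ and $\phi_tj$ are within $\gamma v(i)/2+2B\le\gamma v(i)$ of $i$. Take $a$ from $(*)$ and put $V=v(a)$. By \eqref{eq:y} and \eqref{eq:translate}, at both $i$ and $j$ the corresponding block of $y$ equals
\[
\xi_a-\Big(V^\alpha\int t\,\omega(t)\,dt,\ 0\Big)+O(1).
\]
Hence $|\Delta\xi_a|\le|\Delta y|+O(1)$. From here on we use only $i,j\in U_a$, so we may assume $\sigma=\tau(i)-\tau(j)\in[0,1/2]$. By \eqref{eq:chartlower},
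\begin{equation}\label{eq:near}
V^\alpha\sigma+\rho(\phi_\sigma i,j)^\alpha\le C|\Delta y|+C .
\end{equation}
Since $\rho(i,j)\le2B\sigma V+B+\rho(\phi_\sigma i,j)$, this bounds the second term in \eqref{eq:key}. For the first, regularity of $Qy$ and \eqref{eq:reg} give
\[
|P_\sigma Qy(i)-Qy(j)|\le C\big(\rho(\phi_\sigma i,j)^\alpha+1\big).
\]
Moreover, since $\sigma+h\le1$ and $\int\omega'=0$,
\[
P_\sigma Qy(i)-Qy(i)=\int_0^1\big(\omega'(t)-\omega'(t-\sigma)\big)\big(P_tu(i)-u(i)\big)\,dt .
\]
The first factor is $O(\sigma)$. The second is $O(V^\alpha)$ by \eqref{eq:reg} and \eqref{eq:B3}. Thus \eqref{eq:near} also bounds $|\Delta Qy|$, and \eqref{eq:key} is proved.

\emph{Step 5: the field and the error.}
By \eqref{eq:key} and Lemma~\ref{lem:ext}, there is a $C$-Lipschitz $b$ with $|Qy-b\circ y|\le C$. Let $1<q<2/\alpha$. The tail hypothesis bounds $\E_i\rho(X_t,\phi_ti)^{\alpha q}$. As $y$ and $Qy$ are regular, $M_1$ is within bounded $L^q$ distance of the constant
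\[
y(\phi_1i)-y(i)-\int_0^1Qy(\phi_ti)\,dt .
\]
It has mean zero, so its own $L^q$ norm is bounded, uniformly in $i$.

Return to the original time unit, multiplying $b$ by $A$. The martingale at time $1$ is a sum of at most $\lceil A\rceil$ increments, each bounded in $L^q$ by the Markov property. Doob's inequality and \eqref{eq:gronwall} give the error bound. The case $q=1$ follows by H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $\psi=y$ in (C1). The error bound and \eqref{eq:flow1} give
\[
\E|y(X^i_t)-y(X^j_t)|\ge e^{-A}|\Delta y|-2A\qquad(t\le1).
\]
For $t\le1/(2A)$, \eqref{eq:flow2} gives $\E|y(X^i_t)-y(i)|\approx_{2A}t|b(y(i))|$. Since $|\Delta y|\approx_A\rho(i,j)$, these imply (C2) and (C3), with $v=|b\circ y|$.

(b) Let $r\ge2A$. The map $\psi$ sends an $r$-separated subset of a ball of radius $2r$ to an $r/(2A)$-separated subset of a Euclidean ball of radius $3Ar$. Such a set has at most $(1+12A^2)^K$ points, so $\rho$ is doubling. Theorem~\ref{thm:det} supplies the maps $\phi_t$. Apply Proposition~\ref{prop:build} with $\alpha=1$ and a larger $A$.

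(c) Take a maximal subset of $I$ whose pairwise distances exceed $2A$. It is a metric space with doubling constant at most $A^2$ at every scale. Indeed, for $r\ge2A$, cover a ball of radius $2r$ by $A^2$ balls of radius $r/2$ and recentre them in the subset. For smaller $r$, note that a ball of radius $4A$ contains at most $A^2$ of its points.

Assouad's theorem \cite{assouad} states that the power $\alpha\in(0,1)$ of a doubling metric has a bi-Lipschitz Euclidean embedding, with dimension and distortion depending only on $\alpha$ and the doubling constant. Apply it to the subset, and map each other state as its nearest point in the subset is mapped. This gives $|\Delta\psi|\approx_C\rho(i,j)^\alpha$. Now use Theorem~\ref{thm:det} and Proposition~\ref{prop:build} with $q=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The preceding proof used $\rho=D$ only to obtain the maps $\phi_t$. It therefore suffices to derive these maps, (C2) and (C3) from doubling of $D_L$.

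Let $\mathcal G$ consist of the components, along unit vectors, of the embeddings of all $(L,1)$-approximations. This family defines $D_L$, and $\Var_ig(X_t)\le1$ for $g\in\mathcal G$ and $t\le1$. Lemma~\ref{lem:conc} gives measurable maps $\phi_t$ with the required tail bound. For every $(L,1)$-approximation $(x,b)$,
\[
|x(\phi_ti)-\Phi_t(x(i))|\le\E_iD_L(X_t,\phi_ti)+1\le C .
\]
By \eqref{eq:flow1} and \eqref{eq:flow2},
\[
|x(\phi_ti)-x(\phi_tj)|\approx_C|\Delta x|,\qquad|x(\phi_ti)-x(i)|\approx_Ct\,|b(x(i))| .
\]
Take suprema over $(x,b)$ and put $v(i)=\sup|b(x(i))|$, which is finite by the case $t=1$. This gives $D_L(\phi_ti,\phi_tj)\approx_CD_L(i,j)$ and $D_L(i,\phi_ti)\approx_Ctv(i)$. With the tail bound, these are the required hypotheses.
\end{proof}

\section{The semidefinite programme}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
(a) Let $(x,b)$ be an $(L,\varepsilon)$-approximation that resolves $s$. Define
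\[
z=\int_0^1P_tx\,dt,\qquad F=\int_0^1\Phi_t\,dt,\qquad G=\Phi_1-\mathrm{id}.
\]
Then $Qz=P_1x-x$, so
\[
|z-F\circ x|\le\varepsilon,\qquad|Qz-G\circ x|\le\varepsilon .
\]
By \eqref{eq:flow2}, $\Lip(F-\mathrm{id})\le1/3$ and $\Lip G\le4L/3\le2/3$. Therefore $|\Delta x|\le\frac32|\Delta z|+3\varepsilon$, and so
\[
|\Delta Qz|\le2L|\Delta z|+4\varepsilon,\qquad s_{ij}\le\tfrac32|\Delta z|+4\varepsilon .
\]
For $t\le1$, the random vectors $z(X_t)$ and $Qz(X_t)$ are within $L^2$ distance $7\varepsilon/3$ and $5\varepsilon/3$ of the constants $F(\Phi_t(x(i)))$ and $G(\Phi_t(x(i)))$. The martingale of $z$ has mean zero, so its $L^2$ norm at time $1$ is at most $4\varepsilon$. Thus $\int_0^1P_t\Gamma_z\,dt\le16\varepsilon^2$ at every state. Splitting time into unit intervals gives
\[
(\mathrm{Id}-Q)^{-1}\Gamma_z=\int_0^\infty e^{-t}P_t\Gamma_z\,dt\le\frac{16\varepsilon^2}{1-e^{-1}}\le26\varepsilon^2 .
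\]
For $y=3z$ we obtain
\[
|\Delta Qy|^2\le8L^2|\Delta y|^2+288\varepsilon^2,\qquad
(\mathrm{Id}-Q)^{-1}\Gamma_y\le234\varepsilon^2,\qquad
s_{ij}^2\le\tfrac12|\Delta y|^2+32\varepsilon^2 .
\]
The values of $y$ span at most $N$ dimensions. Hence $\eta_*\le288\varepsilon^2\le(17\varepsilon)^2$.

(b) Let $(y,\eta)$ be feasible with $\eta\le1.01\eta_*$. By the Johnson--Lindenstrauss lemma \cite{jl}, a suitably scaled random projection into $O(\log N)$ dimensions has the property required in Algorithm~\ref{alg} with probability at least $1/2$. Put $y'=\Pi y$. Since $Qy'=\Pi Qy$,
\[
|\Delta Qy'|^2\le16L^2|\Delta y'|^2+\tfrac{16}9\eta,\qquad
\int_0^1P_t\Gamma_{y'}\,dt\le\tfrac{16}9e\eta,\qquad
s_{ij}\le|\Delta y'|+\sqrt\eta .
\]
Lemma~\ref{lem:ext} gives a $4L$-Lipschitz $b$ with $|Qy'-b\circ y'|\le\frac43\sqrt\eta$. By Doob's inequality and \eqref{eq:gronwall}, the supremum of the error has $L^2$ norm at most
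\[
\tfrac43e^2(1+2\sqrt e)\sqrt\eta\le43\sqrt{\eta_*}.
\]

For the running time, assume $s\ne0$, as otherwise $y=0$ suffices. Fix $y=0$ at one state and restrict to $\eta\le2\max s_{ij}^2$. The diagonal of $(\mathrm{Id}-Q)^{-1}$ is at least $1/(1+|Q_{ii}|)$. So \eqref{eq:P2} gives $|\Delta y|^2\le\eta(1+|Q_{ii}|)/Q_{ij}$ across each transition. By connectedness this bounds the Gram matrix, and with \eqref{eq:P3} it bounds $\eta_*$ away from zero. The feasible set contains a ball about $\eta=\frac32\max s_{ij}^2$ and a small multiple of the identity on the other $N-1$ states. All these bounds have polynomial bit length. The ellipsoid method \cite{gls} therefore attains the required accuracy in polynomial time.

(c) Let the chain resample its state uniformly at rate $\kappa=1/(8B^2)$, and let $s_{ij}=1$ for $i\ne j$. The embedding $i\mapsto e_i$ with $b=0$ resolves $s$ with error $\varepsilon_0=\sqrt{2\kappa}=1/(2B)$. An approximation that resolves $s$ with error $B\varepsilon_0=1/2$ has $1/2$-separated states. Since $p_1(i,j)\ge\kappa/(2N)$,
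\[
\frac1N\sum_j|y(j)-\Phi_1(y(i))|^2\le\frac1{2\kappa}=4B^2 .
\]
At least half of the states therefore lie in a ball of radius $3B$. Comparing volumes gives $N/2\le(1+12B)^K$.
\end{proof}

\section{Population chains}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Constants here depend on the model but not on $n$. Extend $F$ to $\R^d$ by composing it with the nearest-point projection onto $\Omega$, and let $\Psi_t$ be its flow. Put $x(i)=i/\sqrt n$ and $b(z)=\sqrt nF(z/\sqrt n)$. Then $|Qx-b\circ x|\le C$ and $\Gamma_x\le C$, so \eqref{eq:gronwall} gives
\begin{equation}\label{eq:kurtz}
\E_i\sup_{t\le1}|X_t-n\Psi_t(i/n)|^2\le Cn .
\end{equation}
Thus $(x,b)$ is a $(\frac12,C)$-approximation, and Proposition~\ref{prop:universal}(a) gives $|i-j|/\sqrt n\le C(D(i,j)+1)$.

By convexity, every point of $n\Omega$ is within bounded distance of $I_n$. Any two states are therefore joined by at most $C(1+|i-j|/\sqrt n)$ steps of length at most $\sqrt n$ between states. It remains to show that $D(i,j)\le C$ when $|i-j|\le\sqrt n$. This also shows that the transition graph is connected.

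The set $\Omega'=\{\Psi_t(z):z\in\Omega,\ 1/2\le t\le1\}$ is a compact subset of the interior of $\Omega$. Choose $c_0>0$ so that its closed $2c_0$-neighbourhood is also interior. Let $X$ be the chain started from $i$. We construct a second process $Y$, started from $j$.

Until time $1/2$, let $Y$ be an independent copy of the chain. By \eqref{eq:kurtz} and \eqref{eq:flow1}, $|X_{1/2}-Y_{1/2}|\le C_1\sqrt n$ with probability at least $7/8$. On this event, write $X_{1/2}-Y_{1/2}$ as the sum of a list of at most $C_2\sqrt n$ elements of $J$. This is possible because each signed unit vector is a finite sum of elements of $J$.

From then on, $Y$ copies every jump of $X$. It also performs the listed jumps in order, at rate $4C_2\sqrt n$, until the list is exhausted. If the event at time $1/2$ fails, or as soon as $\dist(X_t/n,\Omega')>c_0$, we abandon this rule and let $Y$ continue as an independent copy of the chain. By \eqref{eq:kurtz} and the law of large numbers for the extra jumps, $\PP(X_1=Y_1)\ge1/2$ for large $n$.

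While the rule is in force, $|X_t-Y_t|\le C\sqrt n$. The true rate $q_\ell$ of the jump $\ell$ at $Y_t$ is then at least $cn$, and the intensity $\tilde q_\ell$ with which $Y$ makes that jump differs from it by $O(\sqrt n)$. At all other times the two agree. By the change-of-intensity formula \cite[Chapter VI]{bremaud}, the relative entropy of the path law of $Y$ with respect to $\PP_j$ is at most
\[
\E\int_0^1\sum_\ell\Big(\tilde q_\ell\log\frac{\tilde q_\ell}{q_\ell}-\tilde q_\ell+q_\ell\Big)dt
\le\E\int_0^1\sum_\ell\frac{(\tilde q_\ell-q_\ell)^2}{q_\ell}\,dt\le C .
\]
Terms with $\tilde q_\ell=q_\ell$ are read as zero. The intensities here are taken in the joint filtration. Conditioning them on the past of $Y$ alone can only decrease the first expression, by convexity.

Now let $\|f\|\le1$, and put $E=\{k:|f(k)-P_1f(i)|\le2e\}$. Chebyshev's inequality gives $\PP(X_1\in E)\ge3/4$, so $\PP(Y_1\in E)\ge1/4$. The entropy bound implies
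\[
\PP(Y_1\in E)\log\frac1{p_1(j,E)}\le C+\log2 ,
\]
and hence $p_1(j,E)\ge c_1>0$. Finally,
\[
c_1\big(|P_1f(i)-P_1f(j)|-2e\big)_+^2\le\Var_jf(X_1)\le e^2 .
\]
Taking the supremum over $f$ gives $D(i,j)\le C$.
\end{proof}

\end{document}
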